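\documentclass[10pt]{article}
\usepackage[a4paper,hmargin=27mm,vmargin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fw}{F_{\mathrm{weighted}}(2,2,3)}
\newcommand{\T}{\mathcal T_3}
\newcommand{\St}{\mathcal S_3}
\title{A barrier for star selection and sharp three-point bounds\\ for nearly balanced planar regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Volkov proved that three weighted observations give a loss ratio below $11/6$
in least squares with two inputs and two outputs. Zhang conjectures that the
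right constant is $13/8$. We give a four-point example on which star selection,
the source of both authors' upper bounds, has ratio $7/4$. No sharper analysis
of stars can therefore prove the conjecture. With many outputs, stars can
even exceed $11/6$. We then find the exact constant for balanced planar data,
whose squared residuals are proportional to the leverage scores. It is $13/8$,
and it drops to $3/2$ when the inputs have at least three directions.
The proof finds a directed triangle in a circulation on the observations.
Finally, the sharp bound $13/8$ holds for all planar data sufficiently close
to being balanced, or to having two input directions after whitening, uniformly
in the number of observations. The required closeness is not made explicit,
and the conjecture for arbitrary data is not settled.
\end{abstract}

\section{Problem and results}
Hanneke, Moran, Shlimovich and Yehudayoff~\cite{open} asked how well
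minimum-norm least squares can do when it is trained on a few weighted
observations. For inputs and outputs in $\R^2$ and three observations, the
worst ratio between the best achievable full-data loss and the optimal loss
is denoted by $\Fw$. Zhang~\cite{zhang} placed it in $[13/8,15/8]$ and
conjectured that the lower end is correct. Volkov~\cite{volkov} lowered the
upper end to $11/6-\varepsilon_0$ for some $\varepsilon_0>0$.
We bound the improvement that his method can give. By a different selection,
we then obtain the sharp constant on and near the class of frames to which his
compactness argument reduces.

Zhang proved his conjecture for several special classes, including data with
two input directions. He also showed that his example is a local maximum in a
stratified sense, and that splitting one of its directions lowers the limiting
ratio to at most $3/2$. Theorems~\ref{balanced} and~\ref{near} extend these
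observations. The combinatorial step in Section~\ref{sec:triangles} adapts
Bondy's theorem that a strong multipartite tournament with at least three parts
contains a directed triangle~\cite{bondy}. We prove the version we need,
which allows ties.

We work with the residual frames of~\cite{zhang,volkov}, scaled to have unit
inputs. A \emph{frame} is a finite list of atoms $(u_i,w_i)\in\R^2\times\R^m$
with probabilities $p_i>0$ such that
\begin{equation}\label{frame}
 \|u_i\|=1,\qquad \sum_ip_iu_iu_i^\top=\tfrac12I_2,\qquad
 \sum_ip_iw_iu_i^\top=0,
\end{equation}
and with energy $E=\sum_ip_i\|w_i\|^2>0$. We take $m=2$ except in
Theorem~\ref{barrier}(b). The \emph{direction} of an atom is the line $\R u_i$.
Two atoms are \emph{independent} if their directions differ. In that case
$G_{ij}$ is the matrix sending $u_i$ to $w_i$ and $u_j$ to $w_j$.
Replacing $(u_i,w_i)$ by $(-u_i,-w_i)$ affects neither \eqref{frame} nor $G_{ij}$.

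For a set $S$ of at most three atoms containing an independent pair, let $K_S$
be the convex hull of its matrices $G_{ij}$. In the Frobenius norm, put
\[
 \T=\tfrac12\min_S\dist(0,K_S)^2,\qquad
 \St=\tfrac12\min_{i,j,l}\dist\bigl(0,[G_{ij},G_{il}]\bigr)^2,
\]
where $j$ and $l$ are independent of the \emph{anchor} $i$ and may coincide.
The factor $\frac12$ makes $\T$ agree with~\cite{volkov}, where
$\|u_i\|^2=2$. The loss ratio of a dataset is at most $1+\T/E$
(Section~\ref{sec:data}), and the conjecture asserts that $\T\le5E/8$.

We call $\St\ge\T$ the \emph{star value}. It uses only the sides of the hulls,
on which the anchor is fitted exactly. Volkov's theorem states that
$\T\le(5/6-\varepsilon_0)E$. His proof uses only such sides and gives an
inequality of the same form for $\St$.

\begin{theorem}\label{barrier}
\textup{(a)} There is a planar frame with four atoms for which $\St=3E/4$ and
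$\T=E/2$. Hence a bound $\St\le(5/6-\varepsilon_0)E$ for all planar frames
requires $\varepsilon_0\le1/12$.

\textup{(b)} For every sufficiently large $m$, some frame with residuals in
$\R^m$ has $\St>5E/6$.
\end{theorem}

Call a frame \emph{balanced} if $\|w_i\|^2=E$ for all $i$. The frame in
Theorem~\ref{barrier}(a), Zhang's lower-bound example and the limiting frames in
Volkov's proof are all balanced. A balanced frame is \emph{axial} if, after
sign changes, its inputs are two orthonormal vectors and the residuals over
each form the vertex set of an equilateral triangle. Zhang's example is axial.

\begin{theorem}\label{balanced}
Every balanced planar frame satisfies $\T\le5E/8$, with equality exactly for
axial frames. If it has at least three directions, then $\T\le E/2$, and this
constant is also attained.
\end{theorem}

To measure how far a frame is from being balanced, and from having two
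directions, set
\[
 \Delta_w=\sum_ip_i\left|\frac{\|w_i\|^2}{E}-1\right|,\qquad
 \Delta_u=\sum_{i,j}p_ip_j\,(u_i^\top u_j)^2\det(u_i,u_j)^2 .
\]
\begin{theorem}\label{near}
There is a universal $\varepsilon_1>0$ such that every planar frame with
$\min(\Delta_w,\Delta_u)\le\varepsilon_1$ satisfies $\T\le5E/8$.
\end{theorem}
Theorem~\ref{near} puts no bound on the number of atoms or on individual
residuals. In particular, the lower bound $13/8$ cannot be raised by slightly
moving or splitting the atoms of Zhang's example, or by adding arbitrary atoms
of small total probability. We do not determine the supremum of $\T/E$ or of
$\St/E$ over all planar frames.

\section{Stars and the two examples}
We recall the star coordinates of~\cite{zhang,volkov}. Fix an anchor, labelled
$0$, and a unit vector $n\perp u_0$. For atoms with $b_j=u_j^\top n\ne0$, put
\begin{equation}\label{star}
 \tau_j=\frac{u_j^\top u_0}{b_j},\qquad
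 \xi_j=\frac{w_j}{b_j}-\tau_jw_0,\qquad P_j=2p_jb_j^2 .
\end{equation}
Then $u_j=b_j(\tau_ju_0+n)$ and $b_j^{-2}=1+\tau_j^2$. By \eqref{frame},
$\sum_jP_j=1$ and $\sum_jP_j\xi_j=0$. Moreover
\begin{equation}\label{starcost}
 G_{0j}=w_0u_0^\top+\xi_jn^\top,\qquad
 \dist\bigl(0,[G_{0j},G_{0l}]\bigr)^2
 =\|w_0\|^2+\dist\bigl(0,[\xi_j,\xi_l]\bigr)^2 .
\end{equation}

We also need a description of the whole hull. Given three pairwise independent
atoms, choose their signs so that $\sum_i\alpha_iu_i=0$ with all $\alpha_i>0$,
and put $s=\sum_i\alpha_iw_i$. Then $G_{23}u_1=w_1-s/\alpha_1$, and similarly
for the other indices. For a probability vector $\lambda$, the point
$G=\lambda_1G_{23}+\lambda_2G_{13}+\lambda_3G_{12}$ therefore satisfies
\begin{equation}\label{hull}
 Gu_i=w_i-\frac{\lambda_i}{\alpha_i}\,s\qquad(i=1,2,3).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{barrier}\textup{(a)}]
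Take
\begin{equation}\label{four}
 p_j=\tfrac14,\qquad u_j=\bigl(\cos\tfrac{j\pi}4,\ \sin\tfrac{j\pi}4\bigr),
 \qquad w_j=(-1)^ju_j\qquad(j=0,1,2,3).
\end{equation}
The even inputs form an orthonormal basis, and so do the odd ones. Hence
\eqref{frame} holds and $E=1$. Rotating inputs and residuals by $\pi/4$ and
negating the residuals permutes the atoms cyclically, up to sign. It is thus
enough to examine anchor $0$. With $n=(0,1)$,
\[
 \xi_1=(-2,-1),\qquad \xi_2=(0,1),\qquad \xi_3=(2,-1).
\]
The sides of this triangle have squared distances $\frac12,\frac12,1$ from the
origin. By \eqref{starcost}, $\St=\frac12(1+\frac12)=\frac34$.

Every triple contains $\{0,2\}$ or $\{1,3\}$, whose inputs are orthonormal and
whose interpolator is $\pm I_2$. Let $e$ be a unit vector with $e^\top s=0$.
By \eqref{hull}, every $G$ in the hull has $e^\top G=\pm e^\top$, so
$\|G\|_F\ge1$. On the other hand,
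\[
 \tfrac12G_{02}+\tfrac14G_{01}+\tfrac14G_{12}
 =\tfrac12\begin{pmatrix}1&0\\0&1\end{pmatrix}
 +\tfrac14\begin{pmatrix}1&-2\\0&-1\end{pmatrix}
 +\tfrac14\begin{pmatrix}-1&0\\-2&1\end{pmatrix}
 =\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
\]
has norm one. Thus $\T=\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{barrier}\textup{(b)}]
Give the input $u_\circ=(0,1)$ total probability $5/12$, and each of
$u_\pm=(\sqrt6,\pm1)/\sqrt7$ total probability $7/24$. Over each input place
$k$ equally weighted residuals forming a centered regular simplex. Use three
mutually orthogonal subspaces of dimension $k-1$, with squared norm $4$ over
$u_\circ$ and $3$ over $u_\pm$. This is a frame with $E=41/12$ whenever
$m\ge3(k-1)$.

As $k\to\infty$, inner products of distinct residuals tend to zero. For an
anchor $0$ and distinct neighbors $j,l$, the limits of $\|\xi_j\|^2$ and
$\xi_j^\top\xi_l$ are therefore
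\[
 (1+\tau_j^2)\|w_j\|^2+\tau_j^2\|w_0\|^2
 \qquad\text{and}\qquad \tau_j\tau_l\|w_0\|^2 .
\]
Seen from $u_\circ$, the inputs $u_\pm$ have $\tau=\pm1/\sqrt6$. Seen from
$u_+$, the inputs $u_\circ$ and $u_-$ have $\tau=1/\sqrt6$ and
$\tau=-5/(2\sqrt6)$. Up to reflection there are five cases:
\[
\begin{array}{cc|ccc|c}
 \text{anchor}&\text{neighbors}&a=\|\xi_j\|^2&b=\|\xi_l\|^2&
 c=\xi_j^\top\xi_l&\text{limit of \eqref{starcost}}\\ \hline
 \circ&+,+&25/6&25/6&2/3&77/12\\
 \circ&+,-&25/6&25/6&-2/3&23/4\\
 +&\circ,\circ&31/6&31/6&1/2&35/6\\
 +&-,-&37/4&37/4&25/8&147/16\\
 +&\circ,-&31/6&37/4&-5/4&665/116
\end{array}
\]
In each row $c<\min(a,b)$, so the squared distance to the segment is
$(ab-c^2)/(a+b-2c)$. The last row gives the minimum. Hence
$\St/E\to\frac{665}{232}\cdot\frac{12}{41}=\frac{1995}{2378}>\frac56$.
\end{proof}

\section{Directed triangles in balanced frames}\label{sec:triangles}
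For atoms with $\|u_i\|=\|w_i\|=1$, define
\[
 Q_{ij}=u_i^\top u_j-w_i^\top w_j,\qquad A_{ij}=\det(u_i,u_j)\,Q_{ij}.
\]
The matrix $A$ is antisymmetric and is unchanged by sign changes of atoms.

\begin{lemma}[Cyclic triples]\label{cyclic}
Let three pairwise independent atoms have unit residuals in $\R^2$. If
$A_{12},A_{23},A_{31}$ are nonnegative and not all zero, then their hull
contains a matrix of Frobenius norm at most one.
\end{lemma}
\begin{proof}
Choose signs, $\alpha_i$ and $s$ as in \eqref{hull}, and put
$\kappa_{ij}=-\alpha_i\alpha_jQ_{ij}$. Since $Q_{ii}=0$ and
$\sum_j\alpha_ju_j=0$,
\begin{equation}\label{kappa}
 \alpha_iw_i^\top s=\sum_{j\ne i}\kappa_{ij},\qquad
 \|s\|^2=2(\kappa_{12}+\kappa_{23}+\kappa_{31}).
\end{equation}
Positive dependence gives $\det(u_1,u_2)$, $\det(u_2,u_3)$ and $\det(u_3,u_1)$
a common sign. So the three $\kappa_{ij}$ are all nonnegative or all
nonpositive, and they are not all zero. By \eqref{kappa} they are nonnegative
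and $s\ne0$.

It follows that $\lambda_i=\alpha_iw_i^\top s/\|s\|^2$ is a probability vector.
Put $f=s/\|s\|$ and complete it to an orthonormal basis $e,f$ of $\R^2$.
For this $\lambda$, equation \eqref{hull} reads
$Gu_i=w_i-(f^\top w_i)f=(e^\top w_i)e$. Hence $G=eg^\top$ for a vector $g$
with $g^\top u_i=e^\top w_i$.

It remains to show that $M=I_2-gg^\top$ is positive semidefinite. Put
$z_i=\alpha_iu_i$ and $\beta_i=\alpha_if^\top w_i\ge0$. Then
\[
 z_i^\top Mz_i=\alpha_i^2\bigl(1-(e^\top w_i)^2\bigr)=\beta_i^2,\qquad
 2z_1^\top Mz_2=\beta_3^2-\beta_1^2-\beta_2^2,
\]
where the second identity uses $z_1+z_2=-z_3$. By \eqref{kappa},
$\beta_1+\beta_2-\beta_3=2\kappa_{12}/\|s\|\ge0$, and the other two triangle
inequalities hold in the same way. Thus $|z_1^\top Mz_2|\le\beta_1\beta_2$.
As $z_1,z_2$ is a basis, $M\succeq0$ and $\|G\|_F=\|g\|\le1$.
\end{proof}

\begin{lemma}\label{exists}
A balanced planar frame with $E=1$ and at least three directions contains an
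ordered triple satisfying the hypothesis of Lemma~\ref{cyclic}.
\end{lemma}
\begin{proof}
Let $n_i$ be $u_i$ rotated by $\pi/2$, so that $\det(u_i,u_j)=u_j^\top n_i$.
By \eqref{frame},
\begin{equation}\label{flow}
 \sum_jp_jA_{ij}
 =u_i^\top\Bigl(\sum_jp_ju_ju_j^\top\Bigr)n_i
 -w_i^\top\Bigl(\sum_jp_jw_ju_j^\top\Bigr)n_i=0 .
\end{equation}
In other words, $p_ip_jA_{ij}$ is a circulation. Draw an arc $i\to j$ when
$A_{ij}>0$. The ends of an arc are independent. Suppose that the required triple
does not exist. Then, for pairwise independent $i,j,l$,
\begin{equation}\label{trans}
 A_{ij}\ge0\ \text{ and }\ j\to l\quad\Longrightarrow\quad i\to l .
\end{equation}

First, there is at least one arc. Otherwise $Q_{ij}=0$ for all independent
pairs. Identity \eqref{kappa} then gives $s=0$ for every pairwise independent
triple, so each such triple has a common interpolator. Fix one triple, with
interpolator $G$. Every other atom is independent of at least two of its members
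and is therefore also fitted by $G$. Now \eqref{frame} gives $G/2=0$, contrary
to $\|w_i\|=1$.

By \eqref{flow}, a vertex with an incoming arc has an outgoing arc, so there is
a directed cycle. Let $C$ be a shortest one. If two vertices two steps apart on
$C$ were independent, \eqref{trans} would shorten $C$, or would contradict
antisymmetry if $C$ has length three. Thus $C$ alternates between two
directions. Call an atom \emph{inner} if it has one of these directions and
\emph{outer} otherwise. Outer atoms exist by hypothesis.

Let $k$ be outer. If $A_{kc}\ge0$ for some $c\in C$, applying \eqref{trans}
around the cycle gives $k\to c$ for all $c\in C$. Otherwise $c\to k$ for all
$c\in C$. Replacing $A$ by $-A$ preserves both \eqref{flow} and the absence of
the required triple. We may therefore assume that
\[
 B=\{k\text{ outer}:\ c\to k\text{ for all }c\in C\}
\]
is nonempty. An outer atom belongs to $B$ as soon as it receives one arc from $C$.

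Let $R$ consist of $B$ and all inner atoms that receive an arc from $B$.
It is disjoint from $C$. We claim that $v\in R$ and $v\to x$ imply $x\in R$.
\begin{itemize}
\item Let $v\in B$. If $x$ is inner, then $x\in R$ by definition. If $x$ is
outer, then $c\to v\to x$ and \eqref{trans} give $c\to x$ for $c\in C$, so
$x\in B$.
\item Let $v$ be inner, with $k\to v$ and $k\in B$. If $x$ is inner, then
$k\to x$ by \eqref{trans}. If $x$ is outer, choose $c\in C$ independent of $v$.
From $c\to k\to v$ we get $c\to v$, and then $c\to x$. Again $x\in B$.
\end{itemize}
So no arc leaves $R$, whereas arcs enter it from $C$. This gives
$\sum_{i\in R,\,j\notin R}p_ip_jA_{ij}<0$. By \eqref{flow} and antisymmetry the
same sum is zero, a contradiction.
\end{proof}

The case of two directions is due to Zhang~\cite{zhang}. We include the
argument because we need it for limiting measures. It uses two standard facts.
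The mean of an integrable map into a finite-dimensional space is a finite convex
combination of its values on any prescribed set of full measure. Also, a centered
probability vector on finitely many planar points is a mixture of centered
vectors supported on at most three points, since these vectors form a polytope
with three equality constraints.

\begin{lemma}\label{two}
\textup{(a)} If $q$ is a centered probability vector on at most three points
$\xi_j$, then some segment $[\xi_j,\xi_l]$ has squared distance at most
$\frac14\sum_jq_j\|\xi_j\|^2$ from the origin.

\textup{(b)} Let $\nu_1,\nu_2$ be centered probability measures on $\R^2$ whose
second moments satisfy $E_1+E_2\le2$. Suppose that $\|w\|^2+\|\xi\|^2\ge5/4$
whenever $w$ is in the support of one measure and $\xi$ is on a segment with
ends in the support of the other. Then each support is the vertex set of an
equilateral triangle inscribed in the unit circle.
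\end{lemma}
\begin{proof}
(a) With at most two positive weights, the origin is on a segment. Otherwise
$-q_j\xi_j/(1-q_j)$ lies on the side opposite $\xi_j$. The average of the norms
of these three points, with weights $(1-q_j)/2$, is $\frac12\sum_jq_j\|\xi_j\|$.
Apply Cauchy--Schwarz.

(b) Let $a_r\le E_r$ be the least squared norm on $\supp\nu_r$. The two facts
above and (a) give a segment with ends in $\supp\nu_r$ at squared distance at
most $E_r/4$. Hence $a_1+E_2/4\ge5/4$ and $a_2+E_1/4\ge5/4$. The left sides sum
to at most $\frac54(E_1+E_2)\le\frac52$, so equality holds throughout and
$a_r=E_r=1$. Both supports therefore lie on the unit circle. Their chords have
distance at least $1/2$ from the origin, so any two points of one support make
an angle of at most $2\pi/3$. At most three of the points have the origin in
their convex hull, and these must form an equilateral triangle. Any further point
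would make an angle greater than $2\pi/3$ with one of its vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{balanced}]
Scale to $E=1$. With at least three directions, Lemmas~\ref{cyclic}
and~\ref{exists} give $\T\le1/2$, and \eqref{four} attains this value.
Otherwise \eqref{frame} forces two orthogonal directions of probability $1/2$
each. After sign changes there are two inputs, and the residuals over each are
centered. If $\T\ge5/8$, then \eqref{starcost} and Lemma~\ref{two}(b) show that
the frame is axial. In an axial frame every hull is a star segment, and
$\T=\frac12(1+\frac14)=\frac58$.
\end{proof}

\section{A uniform neighborhood}
Compactness alone would give $\T\le(5/8+o(1))E$ in Theorem~\ref{near}.
To remove the error term, we anchor at an atom of least residual norm.
If all sides through this anchor violate the bound, a sign condition forces one
of its hulls to contain a much smaller interior point.

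\begin{proof}[Proof of Theorem~\ref{near}]
Suppose there is a sequence of frames with $E=1$, $\T>5/8$ and
$\min(\Delta_w,\Delta_u)\to0$. We omit the sequence index and pass to
subsequences freely. The measures $\sum_ip_i\delta_{(u_i,w_i)}$ have bounded
second moments, so we may assume that they converge weakly to a measure $\mu$.
Since $\|w\|$ is uniformly integrable, $\mu$ satisfies the moment equations
\eqref{frame}. Also $\int\|w\|^2\,d\mu\le1$.

A \emph{limit atom} is a limit of atoms, one from each frame. Every point of
$\supp\mu$ is a limit atom. Independence of a pair is an open condition, under
which its interpolator is continuous. Hence
\begin{equation}\label{limit}
 \|G\|_F^2\ge5/4\quad\text{for every $G$ in a hull of at most three limit atoms.}
\end{equation}

\emph{Step 1: the limit is axial.}
If $\Delta_u\to0$, any two inputs in $\supp\mu$ are parallel or orthogonal, so
there are only two directions. If $\Delta_w\to0$, then $\|w\|=1$ on $\supp\mu$.
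Suppose that in this case there are at least three directions. Partition the set
of directions into three Borel sets of positive mass. Replace $\mu$ on each part
by a finitely supported measure on that part of $\supp\mu$, keeping its mass and
the integrals of $uu^\top$ and $wu^\top$. The result is a balanced frame of limit
atoms with at least three directions. Theorem~\ref{balanced} then contradicts
\eqref{limit}.

In both cases $\mu$ has two directions. They are orthogonal and have mass $1/2$
each, and we take them as the coordinate axes. Change the sign of every atom with
$u^\top(e_1+e_2)<0$. This operation is continuous near $\supp\mu$, so weak
convergence is preserved. The inputs of $\mu$ are now $e_1$ and $e_2$, and the
residual law over each is centered. By \eqref{limit} and Lemma~\ref{two}(b),
\[
 \supp\mu=(\{e_1\}\times V_1)\cup(\{e_2\}\times V_2),
\]
where $V_1,V_2$ are vertex sets of equilateral triangles on the unit circle.

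\emph{Step 2: the anchor approaches an axis.}
In each frame let atom $0$ have the least residual norm, and put
$\rho=\|w_0\|\le1$. Its probability may tend to zero, so Step~1 does not locate
it. Assume $(u_0,w_0)\to(u_*,w_*)$ and put $\rho_*=\|w_*\|$. Exchanging the axes
if necessary, let $\gamma=|u_*^\top e_2|\le1/\sqrt2$. Let $d$ be the distance
from $z=(u_*^\top e_2)w_*$ to the boundary of $\conv V_2$. Equations
\eqref{star}, \eqref{starcost} and \eqref{limit} give
\begin{equation}\label{anchor}
 \frac54\le\rho_*^2+\frac{d^2}{1-\gamma^2}.
\end{equation}
The triangle contains the centered disc of radius $1/2$. If $z$ were outside the
triangle, then $d\le\|z\|-\frac12<\frac14$, and the right side of \eqref{anchor}
would be below $9/8$. So $z$ is in the triangle. One of the three outer unit
normals has inner product at least $\|z\|/2$ with $z$, whence
$d\le(1-\gamma\rho_*)/2$. The function
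\[
 t\longmapsto t^2+\frac{(1-\gamma t)^2}{4(1-\gamma^2)}
\]
is convex, is at most $\frac12$ at $t=0$, and equals
$1+\frac{1-\gamma}{4(1+\gamma)}$ at $t=1$. Thus \eqref{anchor} forces
$\rho_*=1$ and $\gamma=0$.

\emph{Step 3: a centered triangle of small excess.}
Return to the finite frames and use the coordinates \eqref{star} at atom $0$,
with $n\to e_2$. Put $x_j=w_0^\top\xi_j$ and
$\eta_j=(\|w_j\|^2-\rho^2)/b_j^2$. Minimality of $\rho$ gives
\begin{equation}\label{excess}
 \eta_j\ge0,\qquad
 \sum_jP_j\eta_j=2\sum_{b_j\ne0}p_j(\|w_j\|^2-\rho^2)\le2(1-\rho^2).
\end{equation}
Squaring $w_j/b_j=\xi_j+\tau_jw_0$ and using $b_j^{-2}=1+\tau_j^2$ gives
\begin{equation}\label{identity}
 \|\xi_j\|^2=\rho^2+\eta_j-2\tau_jx_j .
\end{equation}

Choose $\delta\to0$ so slowly that the atoms farther than $\delta$ from
$\supp\mu$ have total probability tending to zero. Call an atom \emph{regular}
if it is within $\delta$ of $\{e_2\}\times V_2$. Uniformly over regular atoms,
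$\tau_j\to0$ and $\dist(\xi_j,V_2)\to0$. Let $J$ be the set of other atoms with
$b_j\ne0$. Those within $\delta$ of $\{e_1\}\times V_1$ have $b_j\to0$ uniformly,
so $\sum_{j\in J}p_jb_j^2\to0$. Since
$P_j\|\xi_j\|\le2p_j|b_j|(\|w_j\|+1)$, Cauchy--Schwarz yields
\begin{equation}\label{irregular}
 \sum_{j\in J}P_j\bigl(1+2\|\xi_j\|\bigr)\longrightarrow0 .
\end{equation}

Write $P$ as a mixture of centered vectors $q$, each supported on at most three
atoms. By \eqref{starcost} and $\T>5/8$, every segment $[\xi_j,\xi_l]$ has
distance greater than $1/2$ from the origin. So each $q$ has exactly three atoms.
Each of them satisfies $q_j\|\xi_j\|/(1-q_j)>1/2$, that is,
$q_j(1+2\|\xi_j\|)>1$. The total mixture weight of the $q$ that use an atom of
$J$ is therefore at most the sum in \eqref{irregular}, and is eventually below
$1/2$. By \eqref{excess}, some $q$ on three regular atoms satisfies
\[
 \sum_jq_j\eta_j\le4(1-\rho^2).
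\]
For this $q$, Lemma~\ref{two}(a) and \eqref{identity} give
\[
 \frac54<\rho^2+\frac14\sum_jq_j\|\xi_j\|^2
 \le1+\frac{\rho^2}4-\frac12\sum_jq_j\tau_jx_j .
\]
As $\rho\le1$, we obtain $\sum_jq_j\tau_jx_j<0$. Also $\sum_jq_jx_j=0$.
Consequently the support of $q$ contains atoms $j,l$ with
\begin{equation}\label{order}
 x_j>0>x_l,\qquad \tau_j<\tau_l .
\end{equation}
Indeed, otherwise some number $t$ would satisfy $(\tau_i-t)x_i\ge0$ throughout
the support, making the sum nonnegative.

\emph{Step 4: an interior point of the hull.}
The three star points of $q$ approach $V_2$ and have the origin in their convex
hull, so they approach distinct vertices. Assume $\xi_j\to v$ and $\xi_l\to v'$.
The vectors $e=v+v'$ and $f=(v-v')/\sqrt3$ are orthonormal. By \eqref{order},
$w_*^\top v\ge0\ge w_*^\top v'$, or equivalently
$|w_*^\top e|\le\sqrt3\,w_*^\top f$. Since $\|w_*\|=1$, this gives
$w_*^\top f\ge1/2$.

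The atoms $j,l$ are independent because $\tau_j\ne\tau_l$. Evaluating at $u_j$
and $u_l$ verifies that
\[
 G_{jl}=G_{0j}-\frac{\xi_j-\xi_l}{\tau_l-\tau_j}\,(u_0-\tau_jn)^\top .
\]
Put $\theta=(\tau_l-\tau_j)/(2\sqrt3)$. It is positive by \eqref{order} and tends
to zero by regularity. Thus
\[
 G=\theta G_{jl}+\frac{1-\theta}2(G_{0j}+G_{0l})
\]
eventually belongs to $K_{\{0,j,l\}}$. It converges to
$(w_*-f/2)u_*^\top+\frac12ee_2^\top$, whose squared norm is
\[
 \|w_*-f/2\|^2+\tfrac14=\tfrac32-w_*^\top f\le1 .
\]
This contradicts $\|G\|_F^2\ge2\T>5/4$.
\end{proof}

\section{Consequences for datasets}\label{sec:data}
Let $D=((x_i,y_i))_{i=1}^N$ lie in $\R^2\times\R^2$, with nonzero inputs
spanning $\R^2$. Let $W^\circ$ minimize
$L_D(W)=N^{-1}\sum_i\|Wx_i-y_i\|^2$, and assume that the minimum $L_D^*$ is
positive. The \emph{three-point ratio} of $D$ is the infimum of
$L_D(\widehat W)/L_D^*$ over all minimum-Frobenius-norm least-squares fits
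$\widehat W$ to at most three positively weighted observations.

Put $K=\sum_ix_ix_i^\top$. The residuals are $r_i=W^\circ x_i-y_i$ and the
leverage scores are $\ell_i=x_i^\top K^{-1}x_i$. Then
\[
 p_i=\ell_i/2,\qquad u_i=\ell_i^{-1/2}K^{-1/2}x_i,\qquad
 w_i=\sqrt{2/\ell_i}\;r_i
\]
is a frame with $E=NL_D^*$, and the three-point ratio is at most $1+\T/E$;
see~\cite[Section~5]{volkov} and~\cite{zhang}. For this frame,
\[
 \Delta_w=\sum_i\left|\frac{\|r_i\|^2}{\sum_j\|r_j\|^2}-\frac{\ell_i}2\right|
\]
is the $\ell^1$ distance between the distributions of loss and of leverage.

\begin{corollary}
Among the datasets above with $\min(\Delta_w,\Delta_u)\le\varepsilon_1$, the
largest three-point ratio is exactly $13/8$. Among those with $\Delta_w=0$ and
at least three input directions, it is exactly $3/2$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems~\ref{near} and~\ref{balanced}. Zhang's
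six-point dataset has ratio $13/8$~\cite[Proposition~6.3]{zhang}. Its frame is
axial, so $\Delta_w=\Delta_u=0$.

For the second lower bound, take $x_j=u_j$ and $y_j=2u_j-w_j$ with the atoms
\eqref{four}. This dataset is balanced, with $W^\circ=2I_2$ and
$L_D(W^\circ-G)=1+\frac12\|G\|_F^2$. By Cauchy--Binet, a weighted fit on a set $S$
of two or three observations is a convex combination of their pair
interpolators~\cite[Section~5]{volkov}. It therefore equals $W^\circ-G$ with
$G\in K_S$, and its loss is at least $3/2$ by Theorem~\ref{barrier}(a).
The minimum-norm fit to a single observation vanishes on $x_j^\perp$, so there
$\|G\|_F^2\ge4$ and the loss is at least $3$.
\end{proof}
On this last dataset the best predictor supplied by a star has ratio $7/4$,
while the best three-point selection has ratio $3/2$.

\section*{Use of AI}
This note was written by an AI model. Its proofs have not been formally verified.

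\end{document}
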